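# Smooth Gap Functions for Variational Inequality Problems and the Number of Linear Subproblems Needed to Evaluate Them

Claude

*Autonomous unpublished manuscript*

**Abstract** Auslender's gap function costs one linear subproblem and dominates the squared natural residual, but it is not differentiable. Fukushima's regularized gap function retains this quadratic growth and has a Lipschitz gradient, at the price of a projection. We show that this price cannot be avoided when the feasible set, a compact convex subset of $R^n$ with $n\ge3$, is accessible only through linear minimization. Consider gap functions that depend on $x$ and $F(x)$, have an $\alpha$-Hölder gradient, $0<\alpha\le1$, and dominate the $p$-th power of the residual, $p\ge2$. A bounded number of linear subproblems suffices for the deterministic evaluation of some such function if and only if $p\ge2(1+\alpha)$. Below this threshold, even an estimate within a constant factor takes order $n\log(1/r)$ subproblems at residual $r$ in the worst case, and Fukushima's function attains this order. Continuous differentiability together with quadratic growth already excludes any bounded number.

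## 1 Introduction

Let $S\subset R^n$ be nonempty, compact and convex, and let $F:R^n\to R^n$. The variational inequality problem asks for a point $x^*$ satisfying

$$x^*\in S,\qquad \langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S. \tag{1.1}$$

Two classical functions turn (1.1) into a minimization problem over $S$. With $v$ standing for $F(x)$, the gap function of Auslender [1] is

$$g(x,v)=\max\{\langle v,x-y\rangle\mid y\in S\}, \tag{1.2}$$

and the regularized gap function of Fukushima [4], in the Euclidean metric, is

$$f(x,v)=\max\{\langle v,x-y\rangle-\tfrac12\|x-y\|^2\mid y\in S\}. \tag{1.3}$$

On $S$, both dominate a multiple of the square of the natural residual

$$\rho(x,v)=\|x-\mathrm{Proj}_S(x-v)\|.$$

The advantage of $f$ is that it also has a Lipschitz gradient. Smoothness and quadratic growth are central to the analysis of descent methods for gap functions; see [12, 14].

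The advantage is paid for in the subproblem. In traffic equilibrium models, for example, (1.2) is a shortest path computation, whereas (1.3) is a quadratic flow problem. Other sets on which linear minimization is cheaper than projection are discussed in [3]. It is therefore natural to ask whether the construction in [4] can be improved: does some other function have the same smoothness and growth, while requiring only a few linear subproblems?

Earlier lower bounds do not decide this. Those of Jaggi [6], Lan [8] and Grimmer and Liu [5] concern the minimization of a prescribed objective by linear subproblems. Here the function may be designed to be cheap, and it need not involve a projection or be convex in either argument. Kornowski and Shamir [7] bound the smoothness that can be obtained efficiently when a nonconvex Lipschitz function is approximated within a fixed additive error. Their bound concerns the dependence of constants on the dimension. The obstruction found here concerns exponents, and it is present in dimension three.

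We answer the question in the negative and determine exactly which exponents are attainable. Suppose that the gradient is to be $\alpha$-Hölder continuous, $0<\alpha\le1$, and that the function is to dominate a multiple of $\rho^p$, $p\ge2$. Put

$$\theta=2-\frac{p}{1+\alpha}. \tag{1.4}$$

For $n\ge3$, with $S$ accessible only through linear minimization, we prove the following.

- If $\theta>0$, an estimate of the function within a constant factor requires, in the worst case, at least of order $\theta n\log(1/\rho)$ linear subproblems as $\rho\to0$. When the constants are uniform in $S$, this holds on polytopes and for randomized procedures. For deterministic procedures it holds on a single convex set, even if all constants depend on that set.
- Order $n(1+\alpha\log(2/\rho))$ subproblems suffice for such an estimate of a suitable function. Thus the lower bound has the right order for fixed $\alpha$ and $p$, and for $p=2$ its dependence on $\alpha$ is also right.
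- If $\theta\le0$, there is such a function whose value and gradient are obtained exactly from $n+2$ subproblems.

In particular, a Lipschitz gradient and a bounded number of linear subproblems permit quartic growth and nothing better, while one projection gives quadratic growth. We also show that quadratic growth and mere continuity of the gradient exclude a bounded number of subproblems for deterministic procedures. Finally, without any growth condition, exact deterministic evaluation takes at least $n$ subproblems if stationary points are to be solutions as in [4, Theorem 3.3].

Section 2 fixes the model. Section 3 contains the lower bounds, and Section 4 the constructions that match them. Section 5 comments on the scope of the results.

## 2 Preliminaries

After scaling, we assume that every feasible set lies in the Euclidean unit ball. We write

$$N_S(x)=\{\nu\mid\langle\nu,y-x\rangle\le0\text{ for all }y\in S\},\qquad D_S=S\times\{v\mid\|v\|\le2\}.$$

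A *smooth gap function* for $S$ is a continuously differentiable function $\Phi:R^n\times R^n\to R$ such that, for $x\in S$ and $v\in R^n$,

$$\Phi(x,v)\ge0,\qquad \Phi(x,v)=0\iff -v\in N_S(x).$$

The zeros of $\Phi(x,F(x))$ in $S$ are then the solutions of (1.1). For $0\le\alpha\le1$ and $p\ge2$, we say that $\Phi$ is of *type* $(\alpha,p)$ if there are constants $L\ge\mu>0$ with

$$\|\nabla\Phi(z)-\nabla\Phi(z')\|\le L\|z-z'\|^\alpha\quad\text{for distinct }z,z'\in D_S, \tag{2.1}$$

$$\Phi(z)\ge\mu\,\rho(z)^p\quad\text{for }z\in D_S. \tag{2.2}$$

For $\alpha=0$, condition (2.1) adds nothing to continuous differentiability. Condition (2.2) is an error bound for the simplest strongly monotone mappings. Indeed, if $F(y)=y-q$, then $\rho(x,F(x))=\|x-x^*\|$. So (2.2) asks for growth of order $p$ around the solution, with a constant independent of $q$.

An *oracle* for $S$ assigns to each $c\in R^n$ a maximizer of $\langle c,\cdot\rangle$ over $S$. A *procedure* receives $(x,v)$ with $x\in S$ and learns about $S$ only by calling an oracle. At each step it either makes a call, chosen in the light of previous answers, or stops and reports a number. Only calls are counted. Procedures are deterministic unless stated otherwise. A procedure *estimates $\Phi$ within the factor* $\kappa\ge1$ if its output lies in $[\Phi(z)/\kappa,\kappa\Phi(z)]$ for every $z\in D_S$.

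Let $x\in S$ and $H=\mathrm{Proj}_S(x-v)$. The point $H$ attains the maximum in (1.3), and the characterization of the projection gives

$$\rho(x,v)^2\le\langle v,x-H\rangle\le g(x,v). \tag{2.3}$$

The next two lemmas will be used to force $\Phi$ to be large or small, respectively.

**Lemma 2.1** *Let $x,y\in S$, $\nu\in N_S(x)$, $v\in R^n$ and $r>0$ satisfy*

$$\langle v,x-y\rangle=r^2,\qquad\|x-y\|^2\le\tfrac32r^2,\qquad\|v+\nu\|\le2r.$$

*Then $r/8\le\rho(x,v)\le2r$.*

**Proof** Comparing $H$ with $y$ in (1.3) gives $\langle v,x-H\rangle\ge r^2/4$. Also,

$$\langle v,x-H\rangle\le\langle v+\nu,x-H\rangle\le2r\rho(x,v).$$

The lower bound follows, and the upper bound follows from (2.3). □

**Lemma 2.2** *Let $\Phi$ be a smooth gap function, and let $\omega$ be the modulus of continuity of $\nabla\Phi$ on $D_S$. If $(x,v)\in D_S$, $\nu\in N_S(x)$, $\|\nu\|\le2$ and $\|v+\nu\|\le\Delta$, then $\Phi(x,v)\le\Delta\,\omega(\Delta)$.*

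**Proof** The function $\Phi(x,\cdot)$ attains its minimum value zero at $-\nu$, so its gradient vanishes there. Integrate along the segment from $-\nu$ to $v$. □

## 3 Lower bounds

We first construct two polytopes that are hard to tell apart. On one, a certain input has residual about $r$. On the other, a change of $v$ much smaller than $r$ makes that input a solution. The nested cubes below adapt the resisting oracle of Nemirovski and Yudin [9], and the inspection of hidden signs follows the string guessing approach of Braun, Guzmán and Pokutta [2].

Let $n\ge3$ and $m=n-2$, and identify $R^n$ with $R\times R\times R^m$. Fix an integer $K\ge1$ and a number $r>0$ such that

$$\Delta:=2\sqrt m\,16^Kr^2\le r. \tag{3.1}$$

In particular $r\le1/32$. Put $\delta_k=4^{1-k}16^Kr^2$. Given signs $\varepsilon_{ki}\in\{-1,1\}$, $1\le k\le K$, $1\le i\le m$, define $w^k\in R^m$ by

$$w^0=0,\qquad w^k_i=w^{k-1}_i+\delta_k\varepsilon_{ki}.$$

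Then

$$\|w^k\|\le\Delta,\qquad\|w^l-w^k\|_\infty\le\delta_k/3\quad\text{for }1\le k\le l\le K. \tag{3.2}$$

With $e_i$ the coordinate vectors of $R^m$, let

$$y_{ki}^{\pm}=4^{-k}\bigl(\mp w^k_i-\tfrac12\delta_k,\ 0,\ \pm e_i\bigr),\qquad \bar y=(0,2r,0),\qquad y^*=(r^2,r,0).$$

Let $P^0$ be the convex hull of $0$, $\bar y$ and all the $y_{ki}^\pm$. Let $P^1$ be the convex hull of $P^0$ and $y^*$. For every point of $P^1$, the first two coordinates form a vector of norm at most $2r$, and the last $m$ form a vector of $\ell_1$-norm at most $1/4$. Hence both polytopes lie in the unit ball.

For $c=(t,s,w)$ we have

$$\max_\pm\,\langle c,y_{ki}^\pm\rangle=4^{-k}\bigl(|w_i-tw_i^k|-\tfrac12t\delta_k\bigr). \tag{3.3}$$

It follows from (3.2) and (3.3) that

$$\nu^0:=(1,0,w^K)\in N_{P^0}(0),\qquad\nu^1:=(1,-r,w^K)\in N_{P^1}(0). \tag{3.4}$$

Put $\bar v=(-1,0,0)$. Then $\|\bar v+\nu^0\|\le\Delta$, so Lemma 2.2 applies to $P^0$ at $(0,\bar v)$. Lemma 2.1 applies to $P^1$ at the same input, with $y=y^*$ and $\nu=\nu^1$.

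To answer a call $c=(t,s,w)$, we perform the following *scan*. For $k=1,2,\dots,K$ in turn, put $a_i=w_i-tw_i^{k-1}$ and inspect the signs $\varepsilon_{ki}$ in decreasing order of $|a_i|$, breaking ties by index. The entire scan *stops* at the first sign for which

$$t\,\varepsilon_{ki}\,a_i\le0. \tag{3.5}$$

Whenever a sign is inspected, at least one of its two possible values would stop the scan.

**Lemma 3.1** *Suppose that the scan stops. Then the maximum of $\langle c,\cdot\rangle$ over $P^1$, and hence over $P^0$, is attained at $0$, at $\bar y$, or at a point $y_{ki}^\pm$ whose sign was inspected. These points are determined by the inspected signs.*

**Proof** The last assertion holds because $y_{ki}^\pm$ depends only on $\varepsilon_{1i},\dots,\varepsilon_{ki}$. Let $V$ be the largest value of $\langle c,\cdot\rangle$ among the listed points, and suppose that the scan stops at $(k,i)$. By (3.5),

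$$|w_i-tw_i^k|=|a_i|+|t|\delta_k.$$

For an uninspected pair $(k,j)$ we have $|w_j-tw^k_j|\le|a_j|+|t|\delta_k$, which is no larger. Thus $d=\|w-tw^k\|_\infty$ is attained at an inspected coordinate, and $d\ge|t|\delta_k$. By (3.3), no point $y_{kj}^\pm$ has value above $V$, and

$$V\ge\tfrac12\,4^{-k}d\ge\tfrac12\,4^{-k}\delta_k|t|\ge2r^2|t|.$$

For $l>k$, (3.2) and (3.3) yield

$$\langle c,y_{lj}^\pm\rangle\le4^{-l}\bigl(d+\tfrac13|t|\delta_k+\tfrac18|t|\delta_k\bigr)\le\tfrac12\,4^{-k}d\le V.$$

Finally, $V\ge\langle c,\bar y\rangle=2rs$, so $\langle c,y^*\rangle=r^2t+rs\le V$. □

We equip $P^0$ and $P^1$ with the following oracles. If the scan stops, both return the best point listed in Lemma 3.1, using a fixed order to break ties. Otherwise each returns any maximizer.

The first $mK$ scans can always be made to stop. Leave the signs unassigned at the outset. When a scan reaches an unassigned sign, give it a value satisfying (3.5). Each call assigns at most one sign, so an unassigned sign remains before each of the first $mK$ calls. The answers are valid for both polytopes, however the remaining signs are chosen. We call this *assigning the signs on demand*.

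**Theorem 3.1** *Let $n\ge3$, $0<\alpha\le1$ and $2\le p<2(1+\alpha)$. Suppose that each polytope $S$ in the unit ball is given a smooth gap function $\Phi_S$ of type $(\alpha,p)$, with common constants $L$ and $\mu$. Suppose also that a procedure estimates $\Phi_S$ within the factor $2$ for every such $S$ and every oracle. For $0<r<1$, put*

$$A=\Bigl(\frac{5\cdot8^pL}{\mu}\Bigr)^{1/(1+\alpha)},\qquad K=\Bigl\lfloor\log_{16}\frac{r^{-\theta}}{2A\sqrt{n-2}}\Bigr\rfloor,$$

*and assume $K\ge1$. Then the procedure makes more than $(n-2)K$ calls for some polytope with at most $2(n-2)K+3$ vertices, some oracle, and some input with $\|v\|=1$ and $r/8\le\rho(x,v)\le2r$.*

*A randomized procedure that gives such an estimate with probability at least $2/3$ at each input needs at least $(n-2)K/6$ calls in the worst case over the same instances.*

**Proof** The choice of $K$ gives $\Delta\le r^{p/(1+\alpha)}/A\le r$, so (3.1) holds. Lemmas 2.1 and 2.2 give

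$$\Phi_{P^1}(0,\bar v)\ge\mu(r/8)^p,\qquad\Phi_{P^0}(0,\bar v)\le L\Delta^{1+\alpha}\le\tfrac15\mu(r/8)^p.$$

No number estimates both values within the factor $2$. If the signs are assigned on demand, the first $mK$ answers are the same for both polytopes. Hence the procedure cannot stop after at most $mK$ calls on $P^1$.

Now suppose that a randomized procedure makes at most $N$ calls at $(0,\bar v)$ on every $P^1$. Choose the signs independently and uniformly. Conditionally on the past, each sign inspected for the first time stops the scan with probability at least $1/2$. The expected number of distinct signs inspected is therefore at most $2N$.

A scan that fails to stop inspects all $mK$ signs. By Markov's inequality, this happens during the run with probability at most $2N/(mK)$. Otherwise the runs on $P^0$ and $P^1$, with the same random choices, coincide, and at most one is correct. Adding the two probabilities of success gives $4/3\le1+2N/(mK)$. □

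The bound in Theorem 3.1 is $\frac14\theta(n-2)\log_2(1/r)$ up to a term independent of $r$. One might hope to escape it by letting the constants deteriorate with $S$, or by giving up any specified modulus of continuity of the gradient. The next theorem excludes both possibilities.

**Theorem 3.2** *Let $n\ge3$. Assume either that $0<\alpha\le1$ and $2\le p<2(1+\alpha)$, or that $(\alpha,p)=(0,2)$. For every procedure there are a compact convex set $S$ and an oracle with the following property. If the procedure estimates, within some constant factor, a smooth gap function for $S$ of type $(\alpha,p)$, then there are inputs with $\|v\|=1$ and positive residuals $\rho_j\to0$ at which the numbers $N_j$ of calls satisfy*

$$N_j\to\infty,\qquad\liminf_{j\to\infty}\frac{N_j}{\log_2(1/\rho_j)}\ge\frac{\theta(n-2)}4. \tag{3.6}$$

**Proof** We attach successive copies of $P^0$ or $P^1$ to the cylinder

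$$C=\{(z,b)\in R^2\times R^m\mid\|z\|\le\tfrac12,\ \|b\|_1\le\tfrac14\}.$$

For $c=(a,w)\in R^2\times R^m$, we call $a$ the planar part of $c$. The maximum of $\langle c,\cdot\rangle$ over $C$ is $\|a\|/2+\|w\|_\infty/4$. Fix a sequence of pairwise disjoint nonempty open sectors of $R^2$ with apex at the origin, and put $S_0=C$.

*Placement at stage $j$.* Only finitely many calls have been answered so far. Choose a unit vector $u_j\in R^2$ and $0<\eta_j\le1/8$ such that

$$I_j=\{a\in R^2\mid\langle a,u_j\rangle>(1-4\eta_j)\|a\|\}$$

lies in the $j$-th sector and contains the planar part of none of these calls. Next choose $K_j$ and $r_j\le\min\{\eta_j/2,2^{-j}\}$ as follows, writing $\Delta_j$ for the quantity in (3.1).

- If $\theta>0$, take $K_j$ sufficiently large and define $r_j$ by $2\sqrt m\,16^{K_j}=r_j^{-\theta}/j$. Then $\Delta_j=r_j^{p/(1+\alpha)}/j\le r_j$.
- If $(\alpha,p)=(0,2)$, let $K_j$ be one plus the number of earlier *long* stages, as defined below. Take $r_j$ small enough that (3.1) also holds.

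Let $T_j$ be the rotation of the first two coordinates that takes $(1,0)$ to $u_j$. Using $K_j$ and $r_j$ to define $P^0$ and $P^1$, put

$$x_j=\bigl((\tfrac12+\eta_j)u_j,0\bigr),\qquad v_j=T_j\bar v,\qquad Q_j^\sigma=x_j+T_jP^\sigma\quad(\sigma=0,1).$$

Every $(z,b)\in Q_j^\sigma$ satisfies $\|z-u_j/2\|\le2\eta_j$ and $\|b\|_1\le1/4$. Hence $Q_j^\sigma$ lies in the unit ball, and

$$\max_{y\in Q_j^\sigma}\langle c,y\rangle\le\max_{y\in C}\langle c,y\rangle\quad\text{if the planar part of }c\text{ is not in }I_j. \tag{3.7}$$

*Running the procedure.* Run it at $(x_j,v_j)$ and answer at most $mK_j$ calls. A repeated call receives its previous answer. A new call whose planar part is outside $I_j$ receives a maximizer over $S_{j-1}$. For any other call, assign the signs on demand to obtain a common maximizer over $Q_j^0$ and $Q_j^1$. Compare it with a maximizer over $S_{j-1}$ and return the better point. Afterwards, fix the remaining signs arbitrarily.

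The stage is *long* if the procedure asks for more than $mK_j$ calls. Otherwise it is *low* if the output is at most $r_j^p/(1+\ell_j)$, where $\ell_j$ is the number of earlier low stages, and *high* if not. Put $\sigma_j=0$ at a high stage and $\sigma_j=1$ at the others. Define

$$S_j=\mathrm{conv}(S_{j-1}\cup Q_j^{\sigma_j}),\qquad S=\mathrm{cl}\bigcup_jS_j.$$

By (3.7) and the choice of the later sectors, every recorded answer is a maximizer over $S$. Extend these answers to an oracle for $S$.

*Normal vectors.* Let $\nu_j=T_j\nu^{\sigma_j}$. By (3.4), $x_j$ maximizes $\langle\nu_j,\cdot\rangle$ over $Q_j^{\sigma_j}$, with value $1/2+\eta_j$. The maximum over $C$ is at most

$$\tfrac12\sqrt{1+r_j^2}+\tfrac14\Delta_j\le\tfrac12+\tfrac12r_j<\tfrac12+\eta_j.$$

The planar part of $\nu_j$ lies in $I_j$, so (3.7) applies to all the other attached polytopes. Thus $\nu_j\in N_S(x_j)$. Lemma 2.1 now shows that, relative to $S$,

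$$r_j/8\le\rho(x_j,v_j)\le2r_j\quad\text{at long and low stages.} \tag{3.8}$$

*Conclusion.* Suppose that the procedure estimates a function $\Phi$ of type $(\alpha,p)$ within the factor $\kappa$. At a low stage, (2.2) and (3.8) give $\mu8^{-p}\le\kappa/(1+\ell_j)$. So there are only finitely many low stages.

Assume that there are also only finitely many long stages. Then all late stages are high, and Lemma 2.2 shows that, for some $c_0>0$ and all large $j$,

$$c_0r_j^p\le\Phi(x_j,v_j)\le\Delta_j\,\omega(\Delta_j).$$

If $\theta>0$, the right-hand side is at most $Lr_j^p/j^{1+\alpha}$. If $(\alpha,p)=(0,2)$, then $K_j$ is eventually constant and $\Delta_j=O(r_j^2)$. The right-hand side is then $o(r_j^2)$, since $\nabla\Phi$ is uniformly continuous on $D_S$. Both cases are contradictory.

Hence there are infinitely many long stages. Along them the number of calls exceeds $mK_j$, and $K_j\to\infty$. If $\theta>0$, we also have $K_j/\log_2(1/r_j)\to\theta/4$. Together with (3.8), this proves (3.6). □

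Theorem 3.3 of [4] gives another property of (1.3): if the Jacobian of $F$ is positive definite, every stationary point of $f(x,F(x))$ on $S$ solves (1.1). This property has a cost of its own, which is incurred on every polytope with interior points. The last step of our proof is related to the sparsity arguments in [6, 8].

**Theorem 3.3** *Suppose that each polytope $S$ in the unit ball, of any dimension, is given a smooth gap function $\Phi_S$. Assume that, for every affine $F$ with positive definite Jacobian, all stationary points of $\Phi_S(x,F(x))$ on $S$ solve (1.1). Let a procedure compute $\Phi_S$ exactly on $S\times R^n$ for every such $S$ and every oracle. Then, for each $n$-dimensional polytope in the unit ball and each oracle returning vertices, some input requires at least $n$ calls.*

**Proof** We first show that, for every polytope $P$ and every $x\in P$,

$$\Phi_P(x,v+\nu)\ge\Phi_P(x,v)\quad\text{for all }v\in R^n,\ \nu\in N_P(x). \tag{3.9}$$

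Otherwise there are $v$ and $\nu\in N_P(x)$ such that $a=\nabla_v\Phi_P(x,v)$ satisfies $\langle a,\nu\rangle<0$. Since $a\ne0$, we have $\Phi_P(x,v)>0$. For large $\tau>0$, the vector $b=-\nabla_x\Phi_P(x,v)-\tau\nu$ satisfies $\langle a,b\rangle>0$. The matrix

$$M=I-\frac{aa^T}{\|a\|^2}+\frac{bb^T}{\langle a,b\rangle}$$

is symmetric positive definite, and $Ma=b$. For $F(y)=v+M(y-x)$, the gradient of $\Phi_P(y,F(y))$ at $x$ is $-\tau\nu$. Thus $x$ is stationary without being a solution, a contradiction. This proves (3.9).

Let $S$ be $n$-dimensional. Choose an interior point $x$ that is not in the convex hull of any $n-1$ vertices, and put $\phi=\Phi_S(x,\cdot)$. Suppose that every input $(x,v)$ takes fewer than $n$ calls. For each set $V$ of fewer than $n$ vertices, let $E_V$ consist of those $v$ for which the set of answers is $V$, and let $P_V=\mathrm{conv}(V\cup\{x\})$.

For $v\in E_V$, the answers are also valid for $P_V$, so $\phi(v)=\Phi_{P_V}(x,v)$. By (3.9),

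$$\phi(v')\ge\phi(v)\quad\text{if }v,v'\in E_V\text{ and }v'-v\in N_{P_V}(x). \tag{3.10}$$

The cone $N_{P_V}(x)$ has interior points because $x\notin\mathrm{conv}\,V$. Take $\nu$ in its interior and $v$ in the interior $U_V$ of the closure of $E_V$. For small $\tau>0$, approximate $v$ and $v+\tau\nu$ by points of $E_V$. Then (3.10) gives $\phi(v+\tau\nu)\ge\phi(v)$. Hence $\langle\nabla\phi(v),\nu\rangle\ge0$ for all $\nu\in N_{P_V}(x)$. This cone contains $(V-x)^\perp$, and therefore

$$\nabla\phi(v)\in\mathrm{span}(V-x)\quad\text{for }v\in U_V.$$

The finitely many sets $E_V$ cover $R^n$, so the union of the $U_V$ is dense. By continuity, the range of $\nabla\phi$ lies in a finite union of proper subspaces.

However, $x$ is an interior point of $S$, so $\phi(0)=0$ and $\phi$ is positive on the unit sphere. For every sufficiently small $a$, the function $\phi(v)-\langle a,v\rangle$ attains its minimum over the unit ball at an interior point. Thus the range of $\nabla\phi$ contains a neighborhood of the origin, a contradiction. □

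## 4 Matching constructions

For $0<\alpha\le1$, put $\beta=1+1/\alpha$ and

$$f_\alpha(x,v)=\max\{\langle v,x-y\rangle-\tfrac1\beta\|x-y\|^\beta\mid y\in S\}. \tag{4.1}$$

Thus $f_1$ is Fukushima's function. Nonquadratic regularizing terms go back to Wu, Florian and Marcotte [13].

We use the following guarantee for the method of centers of gravity [9]. For a convex function on a ball in $R^n$, $N$ evaluations of the function and a subgradient produce a value that exceeds the minimum by at most $(1-1/e)^{N/n}$ times the oscillation of the function on the ball.

**Theorem 4.1** *For $0<\alpha\le1$, the function $f_\alpha$ is a smooth gap function of type $(\alpha,2)$, with constants depending only on $\alpha$. At an input in $D_S$ with residual $\rho>0$, it can be estimated within the factor $2$ using at most*

$$2+10n+12\alpha n\ln(2/\rho)$$

*calls. If $\rho=0$, one call suffices.*

**Proof** The maximizer $y$ in (4.1) is unique. Put $z=x-y$ and $J(z)=\|z\|^{\beta-2}z$. By Danskin's theorem, $f_\alpha$ is continuously differentiable, with

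$$\nabla_vf_\alpha=z,\qquad\nabla_xf_\alpha=v-J(z).$$

Optimality gives $J(z)-v\in N_S(y)$. For two inputs in $D_S$, monotonicity of $N_S$ therefore implies

$$\langle J(z)-J(z')-(v-v'),\ (x-x')-(z-z')\rangle\ge0.$$

The mapping $J$ is Lipschitz on the ball of radius $2$ and satisfies $\langle J(z)-J(z'),z-z'\rangle\ge2^{2-\beta}\|z-z'\|^\beta$. Changing $x$ and $v$ one at a time, we find that $\|z-z'\|^{\beta-1}$ is at most a constant times the change. Since $1/(\beta-1)=\alpha$, this proves (2.1).

For $x\in S$, insert the midpoint of $x$ and $\mathrm{Proj}_S(x-v)$ in (4.1). Using (2.3), $\rho\le2$ and $\beta\ge2$, we obtain

$$\tfrac38\rho^2\le f_\alpha\le g.$$

Thus $f_\alpha$ is a smooth gap function of type $(\alpha,2)$.

To estimate it, use one call to find $\gamma=g(x,v)/4\in[0,1]$. If $\gamma=0$, return zero. Otherwise, conjugacy and the minimax theorem give

$$f_\alpha(x,v)=\min_u\Bigl\{g(x,v+u)+\frac{\|u\|^{1+\alpha}}{1+\alpha}\Bigr\}. \tag{4.2}$$

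One call yields the value and a subgradient of this convex objective. The function $g(x,\cdot)$ is nonnegative and Lipschitz with constant $2$. Hence the minimum in (4.2) is attained in the ball of radius $R=(4(1+\alpha)\gamma)^{1/(1+\alpha)}$ about the origin. On that ball the objective lies between $0$ and

$$8\gamma+2R\le24\gamma^{1/(1+\alpha)}\le24\gamma^{1-\alpha}.$$

On the other hand, let $\hat y$ attain the maximum in (1.2), and insert $y=x+\frac12(2\gamma)^\alpha(\hat y-x)\in S$ in (4.1). This gives

$$f_\alpha(x,v)\ge\frac{(2\gamma)^{1+\alpha}}{1+\alpha}\ge\gamma^{1+\alpha}.$$

Consequently $\lceil3n\ln(24\gamma^{-2\alpha})\rceil$ steps of the method of centers of gravity produce a value between $f_\alpha$ and $2f_\alpha$. The stated bound follows from $\gamma\ge\rho^2/4$. □

Since $\rho\le2$, type $(\alpha,2)$ implies type $(\alpha,p)$ for every $p\ge2$. So Theorem 4.1 matches the order $n\log(1/\rho)$ throughout the range $\theta>0$. For $p=2$ we have $\theta=2\alpha/(1+\alpha)\ge\alpha$, and the leading terms of the two bounds differ by at most an absolute factor.

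It remains to treat $\theta\le0$. We smooth $g$ at a scale proportional to its own value, in the manner of the regularized distance [11, Chapter VI].

**Theorem 4.2** *Let $0<\alpha\le1$ and $p\ge2(1+\alpha)$. Every nonempty compact convex set $S$ in the unit ball has a smooth gap function of type $(\alpha,p)$, with constants depending only on $n$, $\alpha$ and $p$. A single procedure computes its value and gradient exactly using at most $n+2$ calls.*

**Proof** Let $b$ be the piecewise linear hat function at the origin for the Freudenthal triangulation of $R^n$ with vertex set $Z^n$. Its integer translates sum to one, and at most $n+1$ of them are positive at any point. Choose a $C^\infty$ function $\psi\ge0$ that has compact support in $\{b>0\}\subset(-1,1)^n$ and is positive on $\{b\ge1/(n+1)\}$. Put

$$\varphi(c)=\psi(c)\Big/\sum_{j\in Z^n}\psi(c-j).$$

The integer translates of $\varphi$ form a smooth partition of unity, and each point lies in at most $n+1$ of their supports.

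The support function $h(c)=\max_{y\in S}\langle c,y\rangle$ is Lipschitz with constant $1$. For $k\in Z$, put $\tau_k=2^{-k}/(8\sqrt n)$ and define

$$h_k(c)=\sum_{j\in Z^n}\varphi(c/\tau_k-j)\,h(\tau_kj),\qquad g_k(x,v)=\langle v,x\rangle+h_k(-v).$$

The values of $h$ that contribute at $c$ differ from $h(c)$ by at most $2^{-k}/8$, and the derivatives of the partition of unity sum to zero. Hence, with $C_n$ depending only on $n$,

$$|g_k-g|\le2^{-k}/8,\qquad\|\nabla h_k\|\le C_n,\qquad\|\nabla^2h_k\|\le C_n2^k. \tag{4.3}$$

Let $\chi:R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3/4]$ and equal to $1$ on $[7/8,\infty)$. Define

$$\Phi(x,v)=\sum_{k\in Z}2^{-k(1+\alpha)}\chi\bigl(2^kg_k(x,v)\bigr).$$

By (4.3), the factor $\chi$ equals $0$ when $2^kg<5/8$ and equals $1$ when $2^kg>1$. Thus $\Phi=0$ where $g\le0$, and

$$(g/2)^{1+\alpha}\le\Phi\le2(8g/5)^{1+\alpha}\quad\text{where }g>0. \tag{4.4}$$

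Together with (2.3) and $\rho\le2$, this gives the required zero set and (2.2).

At a point with $g>0$, at most one index satisfies $5/8\le2^kg\le1$. All the other terms are constant on a common neighborhood of the point. One call determines $g$, and hence this index and the sum of the other terms. At most $n+1$ further calls determine the remaining term and its gradient.

Finally, fix a bounded convex set of pairs $z=(x,v)$, and let $\Lambda$ be a Lipschitz constant for $g$ on it. Differentiating the one nonconstant term and using (4.3), we obtain

$$\|\nabla\Phi\|\le Cg^\alpha,\qquad\|\nabla^2\Phi\|\le Cg^{\alpha-1}\quad\text{where }g>0, \tag{4.5}$$

with $C$ and $\Lambda$ independent of $S$. By (4.4), $\Phi$ is differentiable with zero gradient where $g\le0$.

Take $z,z'$ with $g(z)\ge g(z')$ and $g(z)>0$. If $\|z-z'\|\le g(z)/(2\Lambda)$, then $g\ge g(z)/2$ on the segment between them. The second bound in (4.5) then gives

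$$\|\nabla\Phi(z)-\nabla\Phi(z')\|\le C'\|z-z'\|^\alpha.$$

Otherwise the same inequality follows from the first bound in (4.5). Thus $\Phi$ is continuously differentiable and satisfies (2.1). □

## 5 Concluding remarks

For $n\ge3$, $0\le\alpha\le1$ and $p\ge2$, Theorems 3.2 and 4.2 give a complete classification. Smooth gap functions of type $(\alpha,p)$ can be evaluated on all compact convex sets with a bounded number of linear subproblems exactly when

$$p\ge2(1+\alpha)\quad\text{and}\quad p>2.$$

For $\alpha=0$ and $p>2$, apply Theorem 4.2 with a small positive Hölder exponent.

For a strongly monotone Lipschitz mapping, the residual is comparable to the distance from the solution [10]. Fukushima's function therefore bounds this distance by a multiple of $f^{1/2}$. With a Lipschitz gradient and a bounded number of linear subproblems, the best exponent that holds uniformly over the mappings $F(y)=y-q$ is $1/4$. Any larger exponent costs, in the worst case, the same order of subproblems as an estimate of Fukushima's function itself.

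The lower bounds concern access to $S$ through linear minimization, and they do not restrict procedures that use an explicit description of $S$. Also, the function in Theorem 4.2 serves only to locate the threshold. It is locally constant at some nonsolutions, so it is unsuitable for descent methods. If the growth condition is dropped and stationary points are required to be solutions, Theorem 3.3 shows that exact evaluation needs at least $n$ subproblems. We do not know whether a number depending only on $n$ suffices in that case.
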